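# A Lower Bound for Finding Short Cycles in the Noisy $k$-XOR Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k\ge 3$ and $1<\beta<k/2$. A random binary matrix with $n$ columns and $n^\beta$ rows of weight $k$ has a cycle (a set of rows summing to zero) of length about $n^\mu$, where $\mu=\frac{k-2\beta}{k-2}$. The algorithm in a recent note of Bangachev finds cycles of length about $n^\alpha$, where $\alpha=\frac{1+\mu}{2}$. We prove that $\alpha$ is optimal in the following model. Computationally unbounded players write on a common board in turn. Each sees the whole matrix except for a fresh random fraction of its rows, which may be as small as $n^{-c}$ for a small constant $c>0$. If each message has at most $n^{\mu-\epsilon}$ bits and the board has at most $n^{\alpha-\epsilon}$ bits, then with high probability the board does not yield a list of $n^{\alpha-\epsilon}$ rows containing a cycle. Both exponents are sharp. Lower bounds follow for constant-depth circuits and for low-degree polynomials under a moment bound. The theorem also gives a noise-sensitive hardness heuristic for noisy $k$-XOR whose threshold matches the known algorithms.

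| Samples $m=n^\beta$ | Shortest cycle | Board and list size needed | Attained by |
|---|---|---|---|
| $1<\beta<k/2$ | $n^{\mu\pm o(1)}$ | $n^{(1+\mu)/2\pm o(1)}$ (this note) | algorithm IV of [Ban26] |
| $\beta>k/2$ | $2$ | $O(\log n)$ | birthday paradox |

*Table 1: The cost of listing rows that contain a cycle, with $O(\log n)$-bit messages and erasure rate between $n^{-o(1)}$ and $1/2$.*

## 1. Introduction

Let $A\in\mathbb F_2^{m\times n}$ have $m=\lfloor n^\beta\rfloor$ independent uniform rows of weight $k$. The testing problem for noisy $k$-XOR is to distinguish two distributions of the labels $y\in\mathbb F_2^m$. Under $\mathsf H_0$, $y$ is uniform. Under $\mathsf H_1$, $y=As+e$, where $s$ is uniform and $e\sim\mathsf{Bern}(n^{-\delta})^{\otimes m}$. A *cycle* is a nonempty set of rows summing to zero. Adding the labels along a cycle of length $o(n^\delta)$ gives a test.

Bangachev [Ban26] describes four algorithms of this kind:

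- **I.** Gaussian elimination, for $\beta,\delta>1$.
- **II.** The birthday paradox, for $\beta\ge k/2$.
- **III.** Elimination on a set of columns [DJ24, CSZ25], for $\beta>\delta+k(1-\delta)$.
- **IV.** An extension of an algorithm of Alon and Feige [AF09], for $\beta>\delta+(k-1)(1-\delta)$.

Throughout, $k\ge3$ and $1<\beta<k/2$ are fixed, and
$$\mu=\frac{k-2\beta}{k-2},\qquad \alpha=\frac{1+\mu}{2}=1-\frac{\beta-1}{k-2}.$$
Algorithm IV works when $\delta>\alpha$. By the hypergraph Moore bound, short enough cycles already exist when $\delta>\mu$. The note leaves this gap open. Its Open Problem 2 asks for a hardness heuristic that is sensitive to the noise and consistent with I–IV. The usual heuristics miss Gaussian elimination.

**The Model.** We allow arbitrary computation, but each short piece of output must be computed from a slightly incomplete copy of the input. Write $X-I$ for the matrix $X$ with the rows in $I$ replaced by blanks. A random set $I\subseteq[m]$ has *rate* $t$ if it contains each index independently with probability $t$.

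**Definition 1.** In a *$(Q,B,t)$-protocol*, $Q$ players speak in order. Player $j$ sees the board and $A-I_j$, where $I_j$ is a fresh random set of rate $t$. The player then appends $B\ge1$ bits to the board, using an arbitrary randomized rule. Shared randomness is allowed. The output is a *list* $R\subseteq[m]$ determined by the final board.

A player may run Gaussian elimination on all visible rows, or find a shortest cycle among them by exhaustive search. The list only has to contain a cycle, since elimination can then extract it.

We prove the lower bound for a larger family of sets. A *stopping set* is a nonempty set of rows in which no column occurs exactly once. Every cycle is a stopping set.

**Theorem 1.** *For every $0<\epsilon<\mu$ there is $c=c(k,\beta,\epsilon)>0$ with the following property. Suppose that a $(Q,B,t)$-protocol satisfies*
$$t\ge n^{-c},\qquad B\le n^{\mu-\epsilon},\qquad QB\le n^{\alpha-\epsilon},\qquad |R|\le n^{\alpha-\epsilon}.$$
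*Then, with probability $1-O(n^{-c})$, every stopping set of $A$ has more than $n^{\mu-\epsilon}$ rows outside $R$. In particular, the rows in $R$ are linearly independent.*

Neither $\alpha$ nor $\mu$ can be increased, as the known upper bounds fit in the model.

**Theorem 2.** *Let $t\le1/2$ and $0<\epsilon<1-\alpha$. Each of the following is achieved by a protocol with probability $1-o(1)$.*

*(a) With $B=O(\log n)$, $Q\le n^{\alpha+\epsilon}$ and polynomial-time players, a list of $O(n^{\alpha+\epsilon})$ rows containing a cycle.*

*(b) With $Q=1$ and $B\le n^{\mu+\epsilon}$, a cycle of length at most $n^{\mu+\epsilon}$.*

**Testing.** In a *protocol with label queries*, the board determines after each message some rows whose labels are then appended to it. The players have no other access to $y$.

**Corollary 3.** *Let $\epsilon,c,Q,B,t$ be as in Theorem 1, and suppose that at most $n^{\alpha-\epsilon}$ labels are queried. For every noise rate, including zero, the laws of $(A,\text{final board})$ under $\mathsf H_0$ and $\mathsf H_1$ have total variation distance $O(n^{-c})$.*

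Noise enters through the budget. A subsystem of $n^{\delta+\epsilon}$ equations is noise-free with probability at most $\exp(-n^\epsilon)$. This suggests the following heuristic. Call $(\beta,\delta)$ easy if some protocol with $O(\log n)$-bit messages, $t=n^{-o(1)}$, and $n^{\delta+o(1)}$ messages and label queries yields a test. The final decision may use all of $A$.

The budget is a modelling choice. Given that choice, Corollary 3 and Theorem 2(a) place the threshold exactly at $\delta=\alpha$. For $\beta>k/2$, one player finds two equal rows. So for $\beta>1$ the boundary of the easy region is
$$\beta=\min\{k/2,\ \delta+(k-1)(1-\delta)\},$$
and the heuristic classifies the interior of the "unknown" region of [Ban26] as hard.

**Circuits and Polynomials.** Protocols can simulate two standard classes of algorithms.

**Corollary 4.** *Fix $0<\epsilon<\mu$ and a depth $d$. There is $c'>0$ such that, in each case below, with probability $1-o(1)$ every stopping set has more than $n^{\mu-\epsilon}$ rows outside $R(A)$.*

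*(a) The indicator of $R(A)$ is computed from the entries of $A$ by an AND/OR/NOT circuit of depth $d$ and size at most $2^{n^{c'}}$, and $|R(A)|\le n^{\alpha-\epsilon}$ always.*

*(b) $R(A)=\{i:|f_i(A)|\ge1\}$, where $f_1,\dots,f_m$ are real polynomials of degree at most $n^{c'}$ in the entries of $A$, and $\mathbb E\|f(A)\|_1^q\le n^{(\alpha-\epsilon)q}$ for $q=\lceil4/\epsilon\rceil+1$.*

**Earlier Work.** The Moore bound was conjectured by Feige [Fei08] and proved up to logarithmic factors in [GKM22, HKM23]. Those factors were removed in [BKNPW26, SH26]. These results concern the existence of cycles. Mao [Mao26] proves low-degree lower bounds for testing and observes that algorithm III escapes their prediction at low noise. We know of no earlier lower bound that matches algorithm IV.

Our model resembles Blanc's subsampling queries [Bla23], which also return few bits about a random part of the data. His bounds concern statistical bias, and his sample-size guarantee is aimed at small subsamples. Comparing a transcript with its leave-out version is an idea from that literature [FS18, Bla23]. Hardness of random search for stable algorithms is usually proved through overlap gaps [GJW20], which we do not use. Lemma 2 adapts the deletion method of Rödl and Ruciński [JR04]. Stopping sets come from coding theory [DPTRU02].

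## 2. The Lower Bound

We give each row a score that measures how much the board has depended on it. Few rows ever get a high score, and few get one from any single message. Suppose the list covers a stopping set, and consider the last moment at which that set has a connected group $J$ of $L$ low-score rows, where $L$ is a large constant. The board so far is nearly as likely when $J$ is hidden from everybody. Yet $J$ lies in a small configuration whose loose ends all fall in a set of columns computed without $J$. Fresh random rows almost never do this.

We identify rows with their supports, and sets of rows with their index sets. A set of rows is *connected* if its intersection graph is. For $W\subseteq[n]$, a set of rows is *$W$-closed* if no column outside $W$ occurs in exactly one of them. Components of $W$-closed sets are $W$-closed. Assume that $n$ is large, and put
$$L=\lceil25/\epsilon\rceil,\qquad c=\min\{\epsilon/(4L),\,k/2-\beta\},\qquad u=n^{\alpha-\epsilon/2},\qquad w=n^{\mu-\epsilon/2}.$$

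### I. Closed Sets Are Rare

**Lemma 1.** *Fix $W$ with $|W|\le u$, and let $1\le\ell\le w$. Then $\ell$ independent rows are connected and $W$-closed with probability at most*
$$p_\ell:=n\,\ell!\,m^{-\ell}n^{-\epsilon\ell/5}.$$
*Moreover, with probability $1-O(n^{-c})$, $A$ has no stopping set of size at most $w$.*

*Proof.* Generate each row by filling $k$ slots with independent uniform columns. Conditioning on distinct entries within each row costs a factor of at most $2^\ell$.

Connectivity is witnessed by a spanning tree on the rows and, for each tree edge, two slots with equal values. There are at most $\ell^{\ell-2}k^{2\ell}$ witnesses. Fix one. Its equalities form a forest on the slots, so they hold with probability $n^{1-\ell}$.

The witness leaves at least $(k-2)\ell$ slots untouched. Choose exactly that many and expose them last, one at a time. Each is in $W$, or is a *repeat* of an earlier value outside $W$, or is *new*. In a $W$-closed set every new value is repeated later, so there are at least as many repeats as new slots.

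Put $\zeta=\sqrt k\,n^{\alpha-1-\epsilon/4}$. Given the past, a slot is in $W$ with probability at most $u/n\le\zeta$. It is a repeat with probability at most $kw/n=\zeta^2$. Each admissible pattern of the three types therefore has probability at most $\zeta^{(k-2)\ell}$. Since $(k-2)(\alpha-1)=1-\beta$, the total is at most
$$2^\ell\ell^{\ell-2}k^{2\ell}n^{1-\ell}(3\zeta)^{(k-2)\ell}\le n\,\ell!\,\big(C_kn^{-\beta-\epsilon/4}\big)^\ell\le p_\ell .$$

For the second claim it suffices to consider connected stopping sets. Taking $W=\emptyset$, the expected number with size in $[L,w]$ is at most $\sum_{\ell\ge L}n^{1-\epsilon\ell/5}=O(n^{-4})$. A stopping set of size $\ell<L$ uses at most $k\ell/2$ columns. The expected number of these is $O(m^\ell n^{-k\ell/2})=O(n^{\beta-k/2})$. ∎

### II. Leaving Out a Few Rows

We need a similar bound when $W$ depends arbitrarily on all but $L$ of the rows. Say that $J$ *attaches to* $W$ if $J$ is connected and lies in a $W$-closed set of at most $w$ rows of $A$.

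**Lemma 2.** *Fix $J\subseteq[m]$ with $|J|=L$. Let $W$ be a set of at most $u/\ln^2n$ columns, determined by $A-J$ and independent randomness. Then $J$ attaches to $W$ with probability at most $n^{-3}m^{-L}$.*

*Proof.* Put $\xi=n^{-3}m^{-L}/3$. By the choice of $L$,
$$\sum_{f=0}^{\lfloor w\rfloor-L}2^f\binom mf p_{f+L}\le n^{-4}m^{-L}\sum_{f\ge0}(f+L)^L(2n^{-\epsilon/5})^f\le\xi/2.\tag{1}$$

Let $U\subseteq[n]$, and let $F\subseteq[m]\setminus J$ have size in $[1,w-L]$. Set $\pi_U(F)=0$ if some row of $F$ is contained in $U$. Otherwise, let $\pi_U(F)$ be the probability, over the rows in $J$ only, that $J\cup F$ is connected and $U$-closed. Put $M(U)=\sum_F\pi_U(F)$.

*Claim.* With probability at least $1-\xi$ over $A-J$, every $W$ of the allowed size has a superset $U$ with $|U|\le u$ and $M(U)\le\xi$.

Fix $W$ and put $r=u/(2k)$. For a sequence $F_1,\dots,F_h$, let $U_0=W$, and let $U_j$ be $U_{j-1}$ together with the columns of $F_j$. Give the sequence weight $\prod_j\pi_{U_{j-1}}(F_j)/\xi$. Call it *complete* if its total size first reaches $r$ at step $h$. Before completion, $|U_j|\le u$.

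Suppose $W$ has no superset as claimed. Then the one-step extensions of any incomplete sequence have total weight at least its own. Hence the complete sequences have total weight at least $1$.

On the other hand, a sequence has nonzero weight only if its sets are disjoint, because earlier rows are contained in $U_{j-1}$. Exposing $F_1,F_2,\dots$ in order, Lemma 1 bounds its expected weight by $\prod_jp_{|F_j|+L}/\xi$. Multiply by $2^{\sum_j|F_j|-r}\ge1$ and use (1). The expected total weight of complete sequences is at most $2^{-r}\sum_{h\ge1}2^{-h}=2^{-r}$.

By Markov's inequality and a union bound over $W$, the claim fails with probability at most $(n+1)^{u/\ln^2n}2^{-r}\le\xi$.

Now condition on $A-J$ and the extra randomness, and take $U\supseteq W$ as in the claim. Suppose that $J$ attaches to $W$. From the witnessing set, delete the rows outside $J$ that are contained in $U$, and keep the component containing $J$. The result is connected and $U$-closed. It is either $J$ itself or a set $J\cup F$ counted in $M(U)$. This has probability at most $p_L+M(U)\le2\xi$. ∎

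### III. What One Message Reveals

For nonnegative vectors or scalars, write
$$|x|=\sum_ix_i,\qquad x[J]=\sum_{i\in J}x_i,\qquad \Delta(x,x')=\sum_i\Big(\sqrt{x_i}-\sqrt{x'_i}\Big)^2.$$
The function $\Delta$ is jointly convex and homogeneous of degree one, hence subadditive. A *partial matrix* is a matrix in which some rows may be blank.

The next lemma constructs weights on the rows that bound the effect of erasing them. The key point is the last inequality: the weights also bound their own change.

**Lemma 3.** *There is $\kappa\le Bt^{-L}(\ln n)^{O(1)}$ with the following property. Let $h$ map partial matrices to $[2^{-B}n^{-2},1]$, and let $g(X)=\mathbb E\,h(X-I)$, where $I$ has rate $t$. There is a map $\Phi$ from partial matrices to $\mathbb R_{\ge0}^m$ such that, for all $X$ and all $J$ of size $L$,*
$$|\Phi(X)|\le g(X),\qquad \Delta\big(g(X-J),g(X)\big)\le\kappa\,\Phi(X)[J],\qquad \Delta\big(\Phi(X-J),\Phi(X)\big)\le\kappa\,\Phi(X)[J].$$

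*Proof.* Let $N=\lceil\log_24m\rceil$. Define $\sigma$ by $(1-\sigma)^{N+1}=1-t$, so that $\sigma\ge t/(N+1)$. Let $P$ be the operator that averages over an erasure of rate $\sigma$. Then $g=P^{N+1}h$. Put $\Lambda=\ln(2^{B+1}n^2m)$ and $\kappa_0=2L\sigma^{-L}\Lambda$.

*Step 1.* Let $H$ be a vector-valued function with coordinates in $[e^{-\Lambda},1]$, and let $G=PH$. We construct $H'$, with values in $\mathbb R^m_{\ge0}$, such that
$$|H'(X)|=|G(X)|,\qquad H'_i(X)\ge\frac{|G(X)|}{2m},\qquad \Delta\big(G(X-J),G(X)\big)\le\kappa_0H'(X)[J].\tag{2}$$

Fix $X$, a coordinate $x$, and a family $\mathcal J$ of disjoint $L$-sets. Tilt the law of the rate-$\sigma$ set $I$ by the density $H_x(X-I)/G_x(X)$. This density is at most $e^\Lambda$, so the tilted law has relative entropy at most $\Lambda$.

Before tilting, the events $\{J\subseteq I\}$ for $J\in\mathcal J$ are independent and have probability $\sigma^L$. After tilting they have probability $\sigma^Lr_J$, where $r_J=G_x(X-J)/G_x(X)$. Relative entropy with respect to a product measure is superadditive, and it dominates $\Delta$. Therefore
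$$\Lambda\ge\sum_{J\in\mathcal J}\mathrm{KL}\big(\mathsf{Bern}(\sigma^Lr_J)\,\|\,\mathsf{Bern}(\sigma^L)\big)\ge\sigma^L\sum_{J\in\mathcal J}(\sqrt{r_J}-1)^2.$$
Write $\Delta_J=\Delta(G(X-J),G(X))$. Multiplying by $G_x(X)$ and summing over $x$ gives
$$\sum_{J\in\mathcal J}\Delta_J\le\sigma^{-L}\Lambda|G(X)|.$$

Choose $\mathcal J$ greedily: scan all $L$-sets in decreasing order of $\Delta_J$, and keep each set that is disjoint from those already kept. Give each index of a kept set $J$ the weight $\Delta_J/\kappa_0$. Every $L$-set meets a kept set whose value is at least its own, which gives the last inequality in (2). The total weight is at most $|G(X)|/2$. Spreading the rest of $|G(X)|$ uniformly over $[m]$ gives $H'(X)$.

*Step 2.* Put $H^0=h$ and $H^{r+1}=(H^r)'$ for $0\le r\le N$. By (2), $|H^r|=P^rh$ and all coordinates stay in $[e^{-\Lambda},1]$, so the construction can be repeated.

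Let $\Phi^r=P^{N+1-r}H^r$. Then $\Phi^0=g$, $|\Phi^r|=g$, and $\Phi^1_i\ge g/(2m)$. Apply $P^{N-r}$ to the last inequality in (2) and use convexity. For $0\le r\le N$ this gives
$$\Delta\big(\Phi^r(X-J),\Phi^r(X)\big)\le\kappa_0\Phi^{r+1}(X)[J].$$

Set $\Phi=\sum_{r=1}^N2^{-r}\Phi^r$, so that $|\Phi|\le g$. The case $r=0$ bounds the change of $g$ by $2\kappa_0\Phi(X)[J]$. By subadditivity,
$$\Delta\big(\Phi(X-J),\Phi(X)\big)\le2\kappa_0\Phi(X)[J]+\kappa_02^{-N}g(X)\le3\kappa_0\Phi(X)[J].$$
The last step uses $\Phi(X)[J]\ge g(X)/(4m)$. Take $\kappa=3\kappa_0$. ∎

### IV. Proof of Theorem 1

Fix the shared randomness. Replace each message by a uniform one with probability $n^{-2}$. This changes the outcome with probability at most $1/n$.

Given the earlier messages, let $g_{j,a}(X)$ be the probability that player $j$ writes $a$ when the protocol is run on $X$. Lemma 3 applies to $g_{j,a}$ and gives a map $\Phi_{j,a}$. Put
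$$\lambda=\ln^2n,\qquad \theta=\frac1{\kappa L\lambda^2}.$$
Since $t^{-L}\le n^{\epsilon/4}$, both $\kappa$ and $1/\theta$ are at most $Bn^{\epsilon/4}(\ln n)^{O(1)}$.

**Scores.** For a board $a_1,\dots,a_Q$ and any partial matrix $X$, define
$$\psi_j(X)=\frac{\Phi_{j,a_j}(X)}{g_{j,a_j}(X)}+\sum_a\Phi_{j,a}(X)\qquad(j\le Q).$$
Append $\lfloor n^{\alpha-\epsilon}\rfloor$ silent rounds. In the $i$th of them, $\psi_j$ equals $\theta$ on the $i$th row of $R$, if there is one, and is zero elsewhere. There are at most $n$ rounds in all, and always $|\psi_j|\le2$.

Let $\Psi^\tau=\sum_{j\le\tau}\psi_j$. Row $i$ is *marked at time $\tau$* if $\Psi^\tau_i(A)\ge\theta$. No row is marked at time $0$, marks are permanent, and all rows of $R$ are marked at the end.

For an $L$-set $J$, define
$$C_{J,\tau}=\{i\notin J:\Psi_i^\tau(A-J)\ge\theta/16\},$$
and let $W_{J,\tau}$ be the set of columns of these rows. It depends only on $A-J$ and the first $\tau$ messages. For every board,
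$$|W_{J,\tau}|\le k\big(32Q/\theta+16n^{\alpha-\epsilon}\big)\le u/\ln^2n.$$

**Unmarked rows barely affect the board.** Fix $A$ and $J$. For $j\le Q$ put
$$Y_j=\sqrt{\frac{g_{j,a_j}(A-J)}{g_{j,a_j}(A)}}-1,\qquad v_j=\sum_a\Delta\big(g_{j,a}(A-J),g_{j,a}(A)\big).$$
In silent rounds put $Y_j=v_j=0$. If no row of $J$ is marked at time $\tau$, Lemma 3 gives
$$\sum_{j\le\tau}(Y_j^2+v_j)\le\kappa\Psi^\tau(A)[J]\le\lambda^{-2}.\tag{3}$$

Run the protocol on $A$. Given the past, $\mathbb EY_j^2=v_j$ and $\mathbb E(1+Y_j)^2=1$, so $\mathbb EY_j=-v_j/2$. Let $\bar Y_j=\max(Y_j,-1/\lambda)$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb E\big[e^{-\lambda\bar Y_j}\mid\text{past}\big]\le1+\lambda v_j/2+\lambda^2v_j\le e^{2\lambda^2v_j}.$$
Thus $\exp(-\lambda\sum_{j\le\tau}\bar Y_j-2\lambda^2\sum_{j\le\tau}v_j)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality and a union bound, it stays below $e^{\lambda/2}$ for all $J$ and $\tau$, except with probability $m^Le^{-\lambda/2}=n^{-\omega(1)}$.

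Assume this event holds and that $J$ is unmarked at time $\tau$. By (3), $\bar Y_j=Y_j$ for $j\le\tau$, and $\sum_{j\le\tau}Y_j\ge-1/2-2/\lambda\ge-1$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\frac{\Pr[\text{these first $\tau$ messages on input }A-J]}{\Pr[\text{these first $\tau$ messages on input }A]}=\prod_{j\le\tau}(1+Y_j)^2\ge e^{-3}.\tag{4}$$

If the protocol is run on $A-J$, Lemma 2 applies to $W_{J,\tau}$. Changing measure, the probability in the real run that (4) holds and $J$ attaches to $W_{J,\tau}$ is at most $e^3n^{-3}m^{-L}$. Sum over $J$ and $\tau$. With probability $1-O(n^{-2})$,
$$\text{no $L$-set $J$ that is unmarked at a time $\tau$ attaches to }W_{J,\tau}.\tag{5}$$

**Most marked rows can be identified without $J$.** Let $J$ be unmarked at time $\tau$. We claim that at most
$$b:=8\kappa L+4/\theta$$
rows outside $J\cup C_{J,\tau}$ are marked at time $\tau+1$.

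The inequality $x'\le2x+2(\sqrt{x'}-\sqrt x)^2$ and Lemma 3 give
$$\sum_i\big(\Phi_{j,a}(A)_i-2\Phi_{j,a}(A-J)_i\big)_+\le2\kappa\,\Phi_{j,a}(A)[J].$$
By (3), $g_{j,a_j}(A-J)\le2g_{j,a_j}(A)$ for $j\le\min(\tau,Q)$. Apply the display to both terms of each $\psi_j$ and add. Silent rounds do not depend on the matrix, so
$$\sum_i\big(\Psi_i^\tau(A)-4\Psi^\tau_i(A-J)\big)_+\le2\kappa\Psi^\tau(A)[J]\le2\kappa L\theta.$$
A row outside $J\cup C_{J,\tau}$ with $\Psi_i^\tau(A)\ge\theta/2$ contributes at least $\theta/4$ to the left side. So there are at most $8\kappa L$ such rows. Any other row counted in the claim gains at least $\theta/2$ in round $\tau+1$, and at most $4/\theta$ rows do so. This proves the claim.

**The last unmarked group.** Assume (5), and assume that $A$ has no stopping set of size at most $w$. Suppose that a stopping set $T$ has $|T\setminus R|\le n^{\mu-\epsilon}$. Passing to a component, we may take $T$ connected.

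We use a simple observation. If a set of rows $Z$ has no connected $L$-subset, then every connected subset of $Z\cup E$ has at most $(|E|+1)(kL+1)$ rows. Indeed, components of $Z$ have fewer than $L$ rows, and each row of $E$ meets at most $k$ of them. This bound is at most $w$ whenever
$$|E|\le L+b+n^{\mu-\epsilon},\tag{6}$$
because $b\le n^{\mu-3\epsilon/4}(\ln n)^{O(1)}$.

Since $|T|>w$, the observation with $E=T\setminus R$ shows that $T\cap R$ has a connected $L$-subset. Let $\tau$ be the last time at which the unmarked rows of $T\cap R$ contain a connected $L$-set, and let $J$ be such a set. This is not the final time. The set $Z$ of rows of $T\cap R$ that are unmarked at time $\tau+1$ has no connected $L$-subset.

Consider $S=T\setminus C_{J,\tau}$, which contains $J$. It is $W_{J,\tau}$-closed. To see this, take a column outside $W_{J,\tau}$ that occurs in $S$. It occurs in at least two rows of $T$, and none of those rows is in $C_{J,\tau}$.

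Moreover, $S\subseteq Z\cup E$, where $E$ consists of $J$, the set $T\setminus R$, and the at most $b$ rows from the preceding claim. By (6), the component of $S$ containing $J$ has at most $w$ rows. Hence $J$ attaches to $W_{J,\tau}$, contradicting (5). ∎

## 3. Algorithms and Consequences

**Proof of Theorem 2.** Part (a) is algorithm IV of [Ban26], divided among players. Let $S$ be the first $s=\lfloor n^{\alpha+\epsilon}\rfloor-1$ columns. The expected number of rows with exactly two columns outside $S$ is
$$\Theta\big(m(s/n)^{k-2}\big)=\Theta\big(n^{1+(k-2)\epsilon}\big).$$
By Chernoff bounds, with probability $1-o(1)$ each of $s+1$ players sees $\Omega(n^{1+\epsilon})$ such rows. They form a multigraph on the columns outside $S$.

Each player ignores the $O(s)$ rows already listed, finds a graph cycle of length $O(1/\epsilon)$ by breadth-first search, and writes its row indices. The resulting $s+1$ disjoint sets have row sums in $\mathbb F_2^S$. These sums are linearly dependent, so the list contains a cycle.

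For (b), we use the Moore bound [GKM22, HKM23] in the following form. For fixed $0<\gamma<1$, any $n^{1+(1-\gamma)(k/2-1)}(\ln n)^{C_k}$ rows of weight $k$ contain a cycle of length $O(n^\gamma\log n)$. Take $\gamma=\mu+\epsilon/2$. The player sees enough rows and writes down such a cycle. ∎

**Proof of Corollary 3.** Under $\mathsf H_0$, treat $y$ as shared randomness and let $R$ be the set of queried rows. By Theorem 1, these rows are independent with probability $1-O(n^{-c})$.

Fix $A$ and a final board for which they are independent. The probability of this board is a product of message probabilities, times the probability that $y_R$ takes the displayed values. The message probabilities are the same under both hypotheses. The last factor is $2^{-|R|}$ under both, since $A_Rs$ is uniform. So the two laws agree on an event of probability $1-O(n^{-c})$. ∎

**Proof of Corollary 4.** Let $c=c(k,\beta,\epsilon/3)$. Obtain $A'$ from $A$ by resampling each row with probability $t\ge n^{-c}$. A player can generate $A'$ by filling in the blanks at random.

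Put $K=n^{\alpha-\epsilon/2}$. It suffices to find a map $\nu$ from matrices to subprobability vectors on $[m]$ such that, with probability $1-o(1)$,
$$\mathbb E[\nu_i(A')\mid A]\ge\frac1{2K}\quad\text{for all }i\in R(A).\tag{7}$$
Indeed, let each of $\lceil K\ln^2n\rceil$ players write an index drawn from $\nu(A')$, or a dummy symbol with the remaining probability. Their list contains $R(A)$ with probability $1-o(1)$, and Theorem 1 applies with $\epsilon/3$.

*(a)* Take $\nu=\mathbf 1_R/K$. Let $S$ be the circuit size, and put $r=\lceil\log_2S+\ln^2n\rceil$. We use a standard consequence of the switching lemma [Hås86, LMN93]. For $p=(Cr)^{-d}$, a random restriction that leaves each variable free with probability $p$ reduces an output bit to decision-tree depth below $r$, except with probability $O(S2^{-r})$. Set $t=p/(4r)$, which is at least $n^{-c}$ for small $c'$.

Call $A$ *bad* for an output bit if passing to $A'$ changes that bit with probability more than $1/2$. Generate $A$ from two independent matrices and a uniform $z\in\{0,1\}^m$ that chooses between their rows. As a function of $z$, the output bit has a circuit of the same size and depth.

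Choose free coordinates of $z$ at rate $p$, and color them uniformly with $4r$ colors. Flipping one color class resamples the rows at rate $t$. If $A$ is bad, then with probability at least $1/3$, at least $r$ of these disjoint flips change the output. That forces decision-tree depth at least $r$. So $A$ is bad with probability $O(2^{-\ln^2n})$. A union bound over the $m$ outputs gives (7).

*(b)* Let $D\ge1$ bound the degree, and put $s=n^{\alpha-\epsilon}$. Let $T_\rho$ be the operator that keeps each row with probability $\rho$, resamples the others, and averages. By the Hoeffding decomposition, $T_\rho f$ is a polynomial in $\rho$ of degree at most $D$, and $T_\rho T_{\rho'}=T_{\rho\rho'}$ for all real $\rho,\rho'$.

In the norm $(\mathbb E\|\cdot\|_1^q)^{1/q}$, this polynomial is bounded by $s$ on $[0,1]$. Apply Chebyshev's extremal inequality to each linear functional of norm one. It shows that $h=T_{1+D^{-2}}f$ has norm at most $s\cosh2\le4s$. Also $f=T_{1-t}h$ for $t=1/(D^2+1)$, which is at least $n^{-c}$ for small $c'$.

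Set $\nu_i=|h_i|/K$ when $\|h\|_1\le K$, and $\nu=0$ otherwise. The discarded part of $h$ has expected $\ell_1$ norm at most $(4s)^q/K^{q-1}=O(1/n)$. By Markov's inequality, with probability $1-o(1)$ it contributes at most $1/2$ to every $|f_i(A)|$. This gives (7). ∎

## 4. Some Remarks

**Testers Versus Cycle Finders.** Open Problem 1 of [Ban26] asks whether a tester always yields a short-cycle finder. Our players are unbounded, so Theorem 1 still holds if they may call a tester freely. For $\mu<\delta<\alpha$, a reduction from finding cycles of length $n^{\delta+o(1)}$ to testing therefore cannot be a protocol within the bounds of Theorem 1.

**Other Fields.** The proof uses only the supports of the rows. Theorem 1 and Corollary 3 therefore hold over every finite field, with independent random nonzero coefficients and a uniform secret.

**Limits of the Result.** Theorem 1 is not a lower bound against all polynomial-time algorithms. It does not cover an algorithm that keeps a large working memory and relies on exact access to every row. Some erasure is necessary: when $t=0$, the players can agree on a shortest cycle and write it down in pieces. The restriction on labels in Corollary 3 is also necessary, since one unbounded player who sees the labels of all visible rows can solve the testing problem. We have not optimized $c$, and we treat only fixed $k$.

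**Open Problem.** As a function of $\gamma\in(0,\mu)$, what board and list size is needed when the erasure rate is $t=n^{-\gamma}$?

**AI Usage Statement.** This note, including its proofs, was written by an AI system.
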